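# Spurious solutions of the simultaneous method for the ODE estimation problem

Claude

*Autonomous unpublished manuscript*

**Contents.** 1 Introduction. 2 Introducing the spurious solutions. 3 The Bock iteration at the spurious solutions. 4 The limit problem for the linear fractional equation. 5 The bias in the estimates. 6 Appendix.

### Abstract

The simultaneous method fits a system of ordinary differential equations (ODE) to $n$ observations by minimizing a sum of squares with the trapezoidal rule imposed as a constraint. The question considered here is whether the minimizer is consistent when the right hand side has a pole which the true trajectory never approaches, as in Michaelis–Menten kinetics. It is shown that for normal errors it is not, however small their variance. The requirements are that the pole satisfies a transversality condition, that a jump to it changes the observed quantities, and that it is not excluded by bounds on the states. If the information matrix is nonsingular, then the Bock iteration also has exponentially many points of attraction which fit the data better than any consistent estimate. For a nonconstant solution of $dx/dt=a+b/(x-p)$, with $b>0$ and parameters in a compact set, the large sample limit is found exactly. It is an optimal control problem whose cost is determined by an explicit integral. In this case the estimate is consistent for small enough bounded errors. For normal errors of small standard deviation $\sigma$ the parameters have an asymptotic bias of exact order $\sigma^3\exp(-\rho_e^2/4\sigma^2)$, where $\rho_e$ is the distance from the trajectory to the pole. This assumes that the true parameters are interior to a smooth family in which the overall rate is unknown. For the same equation with bounded states, every unequal weighting of the two end points in the rule gives consistency.

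## 1 Introduction

An implicit difference equation behaves differently as an integrator and as a constraint. An integrator selects the root next to the previous value, while an optimizer may select any root. This paper examines what that freedom does to the simultaneous method. The setting is that of Osborne [13], and it is summarised first.

The model, with any unknown parameters included among the states, is
$$\frac{d\mathbf x}{dt}=\mathbf f(\mathbf x),\qquad \mathbf x\in R^m,\quad 0\le t\le1, \tag{1}$$
where $\mathbf f$ is smooth near the true trajectory $\mathbf x^*$. The data are
$$\mathbf y_i=\mathcal O\mathbf x^*(t_i)+\boldsymbol\varepsilon_i,\qquad t_i=(i-1)h,\quad h=1/(n-1),\quad i=1,\dots,n .$$
Throughout, $\boldsymbol\varepsilon_1,\boldsymbol\varepsilon_2,\dots$ is one sequence of independent, identically distributed errors with mean zero and finite variance. The simultaneous method minimizes
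$$\Phi=\frac1{2n}\sum_{i=1}^n|\mathbf y_i-\mathcal O\mathbf x_i|^2 \tag{2}$$
subject to
$$\mathbf c_i=\mathbf x_{i+1}-\mathbf x_i-\frac h2\{\mathbf f(\mathbf x_i)+\mathbf f(\mathbf x_{i+1})\}=0,\qquad i=1,\dots,n-1. \tag{3}$$
Let $\mathbf e_i=\mathcal O(\mathbf x_i-\mathbf x^*(t_i))$, $\|\mathbf e\|_n^2=n^{-1}\sum|\mathbf e_i|^2$ and $\Phi^*=\frac12\|\boldsymbol\varepsilon\|_n^2$. Then
$$\Phi-\Phi^*=\frac12\|\mathbf e\|_n^2-\frac1n\sum_i\boldsymbol\varepsilon_i^T\mathbf e_i . \tag{4}$$
A sequence of estimates is called *consistent* if $\|\mathbf e\|_n\to0$. This forces $\Phi-\Phi^*\to0$.

The Bock iteration [1] is Newton's method for the necessary conditions, with the Hessian $A+B$ of the Lagrangian replaced by $A$. Here $A=\nabla^2\Phi$, and $B$ is the contribution of the constraints. Suppose that $\nabla\mathbf c$ has full rank at a stationary point, that the columns of $Z$ are a basis for its null space, and that $Z^TAZ$ is nonsingular. By [13, Corollary 4] the first order convergence rate multiplier is the spectral radius
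$$\varpi\left((Z^TAZ)^{-1}Z^TBZ\right), \tag{5}$$
and the point attracts the iteration if this is less than one. The conclusion of [13] is that (5) tends to zero in large samples with normal errors. The argument starts from consistency of the estimate [14]. Consistency of least squares with a numerically integrated ODE is proved in [15] for Lipschitz $\mathbf f$ and bounded data.

Now consider $dx/dt=1/x$. Substitution shows that, for any $c>0$,
$$x_i=\tfrac12\left(s_{i-1}\sqrt{c+2(i-1)h}+s_i\sqrt{c+2ih}\right)$$
satisfies (3) for *every* choice of signs $s_0,\dots,s_n$. These solutions remain bounded as $h\to0$, and the signs can be chosen to follow the noise. The question is therefore what the minimizer of (2), (3) estimates when $\mathbf f$ has a pole, and whether the Bock iteration rejects the additional solutions. The first part is relevant to the use of global solvers on trapezoidal formulations, as in [5].

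Spurious solutions of difference equations are well known. Humphries [6] shows that spurious fixed points and period two solutions can remain bounded as $h\to0$ for fields which are merely continuous. Multiple roots of transcription constraints are pointed out in [7], and a spurious posterior mode caused by integration error is reported in [12]. The closest statistical ideas come from chaotic dynamics. Lalley [9] uses homoclinic pairs to show that orbits can be recovered under small bounded noise but not under normal noise. McGoff and Nobel [11] show that least squares can be inconsistent for models of positive entropy. In the present problem the ODE can be scalar, with monotone solutions. All the entropy is supplied by a convergent discretization, and its effect persists as $h\to0$.

The next section constructs excursions which leave the trajectory for the pole and return two steps later. Section 3 deduces inconsistency for general systems and counts points of attraction of the Bock iteration. The exact limit for the linear fractional equation is obtained in Section 4. Section 5 computes the bias and shows that equal weighting in (3) is its cause. A normal tail estimate is left to the Appendix.

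## 2 Introducing the spurious solutions

The constraints (3) hold exactly when there are $\mathbf z_0,\dots,\mathbf z_n$ with
$$\mathbf z_{i-1}=\mathbf x_i-\frac h2\mathbf f(\mathbf x_i),\qquad \mathbf z_i=\mathbf x_i+\frac h2\mathbf f(\mathbf x_i),\qquad i=1,\dots,n. \tag{6}$$
This is the usual correspondence between the trapezoidal and midpoint rules [3]. It shows that $\mathbf z_i$ is the reflection of $\mathbf z_{i-1}$ in $\mathbf x_i$. An *ordinary step* takes the root $\mathbf x_i=\mathbf z_{i-1}+O(h)$. A pole supplies a second root, and two reflections in it cancel.

**Definition 1** *A point $\mathbf p$ is an accessible pole if the following conditions hold.*

1. *Near $\mathbf p$, $\mathbf f=\mathbf r/g$ wherever $g\ne0$, with $\mathbf r,g$ smooth and $g(\mathbf p)=0$.*
2. *$\mathbf x^*(t_0)=\mathbf p-\tau_0\mathbf r(\mathbf p)$ for some $t_0\in(0,1)$ and $\tau_0\ne0$.*
3. *Both matrices $\begin{bmatrix}I\mp\tau_0\nabla\mathbf r&\mathbf r\\ \nabla g&0\end{bmatrix}$ are nonsingular at $\mathbf p$.*

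**Lemma 2** *Let $\mathbf p$ be accessible. There are smooth maps $\mathbf P_1,\mathbf P_2,\mathbf E$ of $(\mathbf z,h)$ near $(\mathbf x^*(t_0),0)$ such that for $h>0$ the values*
$$\mathbf z_{i-1}=\mathbf z,\qquad \mathbf x_i=\mathbf P_1,\qquad \mathbf x_{i+1}=\mathbf P_2,\qquad \mathbf z_{i+1}=\mathbf E$$
*give two consecutive steps of (6), with $I-\frac h2\nabla\mathbf f$ nonsingular at $\mathbf P_1$ and $\mathbf P_2$. Also $\mathbf P_1=\mathbf P_2=\mathbf p$ at $(\mathbf x^*(t_0),0)$, and $\mathbf E(\mathbf z,0)=\mathbf z$ for all $\mathbf z$.*

**Proof.** Consider the equations
$$\mathbf x-\tau\mathbf r(\mathbf x)=\mathbf z,\qquad 2\tau g(\mathbf x)=h \tag{7}$$
for $(\mathbf x,\tau)$. If $h>0$ they imply $g\ne0$ and $\tau\mathbf r=\frac h2\mathbf f$. They therefore give a step of (6) ending at $\mathbf z'=\mathbf x+\tau\mathbf r(\mathbf x)$. Their Jacobian
$$\begin{bmatrix}I-\tau\nabla\mathbf r&-\mathbf r\\2\tau\nabla g&2g\end{bmatrix}$$
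is nonsingular near $(\mathbf p,\pm\tau_0)$. For $h>0$ the Schur complement of $2g$ is $I-\frac h2\nabla\mathbf f$, which is thus nonsingular too.

Use the implicit function theorem to solve (7) near $(\mathbf p,\tau_0)$. Then solve it near $(\mathbf p,-\tau_0)$ with $\mathbf z'$ in place of $\mathbf z$. If $h=0$ and $(\mathbf x,\tau)$ solves the first system, then $(\mathbf x,-\tau)$ solves the second. The second step then ends at $\mathbf z$. ■

These two steps will be called an *excursion*. They displace $\mathbf z$ by only $O(h)$.

**Example 3** *Let $\mathbf f=\mathbf f_0+\boldsymbol\nu\phi/g$, with $\boldsymbol\nu$ constant, $g$ affine and nonzero on the trajectory, and $\nabla g\,\boldsymbol\nu\neq0$. Let $\mathbf p$ be the point where the line through $\mathbf x^*(t_0)$ in direction $\boldsymbol\nu$ meets $g=0$. It is accessible if $\mathbf f_0,\phi$ are smooth near $\mathbf p$ and $\phi(\mathbf p)\ne0$. Indeed, the first block of a null vector in condition 3 is both annihilated by $\nabla g$ and parallel to $\boldsymbol\nu$. It is therefore zero, and so is the last component.*

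*A Michaelis–Menten reaction consuming species $j$ has this form, with $\phi=Vx_j$, $g=K_M+x_j$ and stoichiometric vector $\boldsymbol\nu$. The positive constants $V,K_M$ may be known or included among the states. The jump to $\mathbf p$ changes the observed quantities if $\mathcal O\boldsymbol\nu\ne0$.*

One elementary averaging result is needed.

**Lemma 4** *Almost surely, for every $R$, $n^{-1}\sum\boldsymbol\varepsilon_i^T\mathbf v_i\to0$ uniformly over sequences with $|\mathbf v_i|\le R$ and $\sum|\mathbf v_{i+1}-\mathbf v_i|^2\le R$.*

**Proof.** Divide the indices into blocks of length $L$, and replace each $\mathbf v_i$ by the first value in its block. This changes $\mathbf v$ by at most $L\sqrt{R/n}$ in $\|\cdot\|_n$. By the strong law, the upper limit of the supremum is then at most $R\,E|\boldsymbol\varepsilon_1+\dots+\boldsymbol\varepsilon_L|/L=O(L^{-1/2})$. Let $L\to\infty$. ■

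## 3 The Bock iteration at the spurious solutions

Let $\varphi_t$ be the flow of (1), and put
$$\Psi(\boldsymbol\zeta)=\frac12\int_0^1|\mathcal O(\varphi_t(\boldsymbol\zeta)-\mathbf x^*(t))|^2dt .$$
The information matrix is $\mathcal I=\nabla^2\Psi(\mathbf x^*(0))$.

**Theorem 5** *Let $\mathbf p$ be an accessible pole, let $\mathbf d=\mathcal O(\mathbf p-\mathbf x^*(t_0))$, and assume*
$$P\left(\mathbf d^T\boldsymbol\varepsilon_1>\tfrac12|\mathbf d|^2\right)>0. \tag{8}$$
*If $\mathbf d\ne0$ this holds for normal errors with any nonsingular covariance.*

*(a) There is $c>0$ such that, almost surely, $\inf\Phi\le\Phi^*-c$ for all large $n$. Every feasible sequence with $\Phi\le\inf\Phi+o(1)$ has $\liminf\|\mathbf e\|_n>0$. This remains true if the states are confined to any set containing neighbourhoods of the trajectory and of $\mathbf p$.*

*(b) Assume also $\mathcal I\succ0$, and let $0<\kappa<1$. There is $c>0$ such that, almost surely for all large $n$, there are at least $2^{cn}$ strict local minimizers with $\Phi\le\Phi^*-c$. Each is a point of attraction of the Bock iteration with multiplier at most $\kappa$.*

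**Proof.** Let $U$ be a small closed ball about $\mathbf x^*(0)$, and let $\delta>0$ be small. The constants implied below do not depend on $\delta$, $n$ or the set $S$, and $n$ is large depending on $\delta$ and the error sequence.

Let $S$ be any set of even indices with $t_0\le t_i\le t_0+\delta$. Start from $\mathbf z_0=\boldsymbol\zeta\in U$, make an excursion at $(i,i+1)$ for each $i\in S$, and take ordinary steps elsewhere. This defines a feasible point $\mathbf x^S(\boldsymbol\zeta)$. Let $\tilde{\mathbf x}$ be obtained from it by replacing both values in each excursion by the entering value $\mathbf z_{i-1}$.

By Lemma 2, an excursion has the form $\mathbf z\mapsto\mathbf z+h\mathbf v(\mathbf z,h)$ with $\mathbf v$ smooth, as does an ordinary step. There are at most $\delta n$ excursions. The discrete Gronwall inequality, applied to the recurrence and its first two derivatives in $\boldsymbol\zeta$, shows that the construction is well defined and that
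$$\tilde{\mathbf x}_i=\varphi_{t_i}(\boldsymbol\zeta)+O(\delta),\qquad \tilde{\mathbf x}_{i+1}-\tilde{\mathbf x}_i=O(h)\qquad\text{in }C^2(U). \tag{9}$$
The excursion values are bounded in $C^2(U)$. By the strong law, the sum of $1+|\boldsymbol\varepsilon_i|$ over all possible excursion indices is $O(\delta n)$.

Choose $\gamma_0>0$ so that the event $\mathbf d^T\boldsymbol\varepsilon_i-\frac12|\mathbf d|^2\ge\gamma_0$ has probability $\pi_0>0$. Let $S_0$ consist of the permitted even $i$ for which it occurs at both $i$ and $i+1$. Then $|S_0|/n\to\pi_0^2\delta/2$.

Take $S\subset S_0$ with $|S|\ge|S_0|/2$, and take $\boldsymbol\zeta=\mathbf x^*(0)$. By (9) and Lemma 4, the value of (4) at $\tilde{\mathbf x}$ is $O(\delta^2)$. At an excursion index $\mathbf e_i=\mathbf d+O(\delta)$. Restoring the excursion value therefore changes $\frac12|\mathbf e_i|^2-\boldsymbol\varepsilon_i^T\mathbf e_i$ by at most $-\gamma_0+O(\delta)(1+|\boldsymbol\varepsilon_i|)$. Hence
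$$\Phi(\mathbf x^S)-\Phi^*\le-\tfrac12\gamma_0\pi_0^2\delta+O(\delta^2). \tag{10}$$
This is negative for small $\delta$. Since (4) is at least $-\|\boldsymbol\varepsilon\|_n\|\mathbf e\|_n$, part (a) follows.

For (b), take $U$ so small that $\nabla^2\Psi\succeq\mathcal I/2$ on it, and put $F_S(\boldsymbol\zeta)=\Phi(\mathbf x^S(\boldsymbol\zeta))$. Apply Lemma 4 to $\mathcal O(\tilde{\mathbf x}_i-\mathbf x^*(t_i))$ and its first two derivatives. The excursion indices contribute $O(\delta)$, so
$$F_S=\Phi^*+\Psi+O(\delta)\qquad\text{in }C^2(U).$$
Thus $F_S$ is strongly convex and has an interior minimizer $\boldsymbol\zeta_S=\mathbf x^*(0)+O(\delta)$, at which (10) still holds. At this point let $Z=\nabla_\zeta\mathbf x^S$. Then
$$\nabla^2F_S=\mathcal I+O(\delta),\qquad Z^TAZ=\mathcal I+O(\delta). \tag{11}$$

The blocks $I-\frac h2\nabla\mathbf f(\mathbf x_{i+1})$ of $\nabla\mathbf c$ are nonsingular, so $\nabla\mathbf c$ has full rank. By (11), $Z$ has rank $m$, and so $\boldsymbol\zeta$ is a local coordinate on the feasible set. It follows that $\mathbf x^S(\boldsymbol\zeta_S)$ is a strict local minimizer. Differentiating the Lagrangian twice along the feasible set gives $\nabla^2F_S=Z^T(A+B)Z$. By (11) the multiplier (5) is $O(\delta)$, which is at most $\kappa$ for small $\delta$.

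There are at least $2^{|S_0|-1}$ choices of $S$. They give different points because $\mathbf p\ne\mathbf x^*(t_0)$. ■

**Remark 6** *The choice $S=\emptyset$ gives the usual solution, and the local analysis in [13] applies to that one. A multiplier less than one is used in [2] as a criterion of statistical stability. The spurious solutions satisfy it, although no lower bound for their basins of attraction is claimed. They disappear for large $n$ if the states are confined to a compact set near which $\mathbf f$ is smooth, because (3) then forces steps of size $O(h)$. Such bounds are thus needed for consistency of the global minimizer even when the true trajectory is far from them.*

## 4 The limit problem for the linear fractional equation

From now on the model is
$$\frac{dx}{dt}=a+\frac b{x-p},\qquad y_i=x^*(t_i)+\varepsilon_i . \tag{12}$$
The parameter $\beta=(a,b,p)$ ranges over a compact set $\mathcal B$ on which $b>0$, and $\beta^*\in\mathcal B$. The states are unrestricted. The Michaelis–Menten equation $dx/dt=-Vx/(K_M+x)$ is the case $\beta=(-V,VK_M,-K_M)$.

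The true solution is assumed nonconstant, with $\rho^*(t)=x^*(t)-p^*>0$. Its derivative never vanishes, so $\rho^*$ takes its least value $\rho_e$ at just one point $t_e\in\{0,1\}$. Also, $x^*$ satisfies (12) on a subinterval only if $\beta=\beta^*$, because the two rational functions must agree.

Put $\mu_i=z_i-p$. Then (6) is equivalent to
$$x_i=p+\tfrac12(\mu_{i-1}+\mu_i),\qquad \mu_i^2-\mu_{i-1}^2=2hb+ha(\mu_{i-1}+\mu_i). \tag{13}$$
The second equation excludes $x_i=p$. If $ha^2<8b$ it has one positive and one negative root $\mu_i$. Write $\mu_i=s_i\rho_i$ with $s_i=\pm1$ and $\rho_i\ge0$. For large $n$ the feasible points are therefore obtained by choosing $\beta$, $\rho_0$ and $s_0,\dots,s_n$ freely.

Equation (13) gives $|\rho_i-\rho_{i-1}|\le h|a|+2hb/(\rho_i+\rho_{i-1})$. Thus $\rho_i-\rho_{i-1}=O(\sqrt h)$, and $\max(\rho_i,1)$ has increments $O(h)$. Put $\alpha_i=\frac12(s_{i-1}+s_i)\in\{-1,0,1\}$. Then, uniformly,
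$$x_i=p+\rho_i\alpha_i+O(\sqrt h),\qquad \rho_i^2-\rho_{i-1}^2=2h(b+a\rho_i\alpha_i)+O(h^{3/2}). \tag{14}$$
Let $w_i=x^*(t_i)-p$ and $\gamma_i(\rho)=\frac\rho2(1-\alpha_i^2)+\varepsilon_i\alpha_i$. By (4), (14) and Lemma 4,
$$\Phi-\Phi^*=\frac1n\sum_i\left\{\tfrac12(\rho_i-w_i)^2+\rho_i\left[w_i(1-\alpha_i)-\gamma_i(\rho_i)\right]\right\}+o(1), \tag{15}$$
uniformly on sets where $\Phi$ is bounded.

For constant $\rho$ and $w$, the choice of signs in (15) is the detection problem for a binary partial response channel. The recurrence for $D_i$ in the next proof is Ferguson's [4]. The resulting integral is analogous to Łochowski's crossing formula for truncated variation [10].

For an interval $I\subset[0,1]$ of positive length, let $\mathrm{av}_I$ denote the average over the indices with $t_i\in I$. Let $P_+(v),P_0(v),P_-(v)$ be the probabilities that $w+\varepsilon_1$ lies above, in, and below $[v-\rho/2,v+\rho/2]$.

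**Lemma 7** *Almost surely, for all $I$, all $\rho\ge0$ and all real $w$,*
$$\max_s\ \mathrm{av}_I\{\gamma_i(\rho)-w(1-\alpha_i)\}\to G(\rho,w), \tag{16}$$
*where, with $0/0=0$,*
$$G=\frac\rho2-w+\frac12\int_{-\infty}^\infty\frac{P_+(v)P_+(-v)+P_-(v)P_-(-v)+2P_+(v)P_-(v)P_0(-v)}{1-P_0(v)P_0(-v)}\,dv. \tag{17}$$

**Proof.** Put $\xi_i=w+\varepsilon_i$. The term in (16) is $\rho/2-w+\xi_i\alpha_i-\rho\alpha_i^2/2$. Let $V_N$ be the maximum of $\sum_{i\le N}(\xi_i\alpha_i-\rho\alpha_i^2/2)$. Maxima over consecutive blocks form an ergodic subadditive process, so Kingman's theorem [8] gives $V_N/N\to\lim EV_N/N$ almost surely.

Joining the sign patterns of two blocks alters one term, and $\max_{i\le n}|\varepsilon_i|=o(n)$. The same limit therefore holds on every $I$. Lipschitz dependence on $(\rho,w)$ allows one null set to serve for all values.

Let $V_i^\pm$ be the maxima with $s_i=\pm1$, and put $D_i=V_i^+-V_i^-$. Then
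$$V_i^+-V_{i-1}^-=(D_{i-1}+\xi_i-\rho/2)_+,\qquad V_i^--V_{i-1}^+=(-D_{i-1}-\xi_i-\rho/2)_+ . \tag{18}$$
Subtraction shows that $D_i$ is the point of $[\xi_i-\rho/2,\xi_i+\rho/2]$ nearest to $-D_{i-1}$. Hence, apart from countably many $v$, $H_i(v)=P(D_i>v)$ satisfies
$$H_i(v)=P_+(v)+P_0(v)\{1-H_{i-1}(-v)\}.$$
If $P_0(v)<1$, two steps of this recurrence form a contraction, and
$$H_i(-v)\to\frac{P_+(-v)+P_0(-v)P_-(v)}{1-P_0(v)P_0(-v)} .$$
Addition in (18) shows that the expected increment of $V_i^++V_i^-$ is
$$\int\left[P_+(v)H_{i-1}(-v)+P_-(v)\{1-H_{i-1}(-v)\}\right]dv .$$
The integrand vanishes where $P_0(v)=1$, and it is dominated by $2P(|\xi_1|+\rho/2\ge|v|)$. The increment thus tends to the integral in (17). Finally $2V_N=V_N^++V_N^-+|D_N|$, and $E|D_N|$ is bounded. ■

By (16), $G$ is jointly convex, with slopes in $[0,\frac12]$ in $\rho$ and in $[-2,0]$ in $w$. Also
$$|w|-w\le G(\rho,w)\le2E(\rho/2-w-\varepsilon_1)_+ . \tag{19}$$
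The lower bound comes from constant signs. For the upper bound, subtract $\varepsilon_i$ from each term in (16) and maximize the terms separately. Define
$$K(\rho,\theta)=\inf_w\{G(\rho,w)+w\theta\},\quad 0\le\theta\le2,\qquad\text{so that}\qquad G(\rho,w)=\max_\theta\{K(\rho,\theta)-w\theta\}. \tag{20}$$
By (19), $K\ge0$ and $K(\rho,0)=0$. In $\rho$ it is convex, nondecreasing and uniformly Lipschitz. In $\theta$ it is concave and upper semicontinuous. It is therefore jointly continuous.

The *limit problem* is to minimize
$$J=\int_0^1\left\{\tfrac12(\rho-w)^2+\rho\,[w\theta-K(\rho,\theta)]\right\}dt,\qquad w(t)=x^*(t)-p, \tag{21}$$
over $\beta\in\mathcal B$, measurable $\theta(t)\in[0,2]$ and continuous $\rho(t)\ge0$, subject to
$$\rho(t)^2=\rho(0)^2+2\int_0^t\{b+a\rho(1-\theta)\}\,ds. \tag{22}$$
For $\theta=0$ this is least squares fitting of the ODE to noise-free data. In particular $\inf J\le0$. The signs have introduced a control $\theta$ which is absent from the ODE.

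**Theorem 8** *Almost surely, problem (2), (3) for the model (12) has a minimizer for all large $n$, and $\min\Phi-\Phi^*\to\min J$. Every sequence of minimizers has a subsequence along which $(\beta,\rho_i,1-\alpha_i)$ converges to a minimizer $(\beta,\rho,\theta)$ of $J$. Regarded as step functions, $\rho_i$ converges uniformly and $1-\alpha_i$ weakly. The limits satisfy a bound $\rho\le R_0$, and one $R_0$ serves for all error distributions of small enough variance.*

**Proof.** *Compactness.* Ordinary steps with the true parameters and initial value give $\Phi-\Phi^*\to0$. Let $R\ge4\max|w|$, the maximum being over $t$ and $\mathcal B$. The summand in (15) equals
$$\tfrac12w_i^2-\rho_i\{(w_i+\varepsilon_i)\alpha_i-\tfrac12\rho_i\alpha_i^2\}.$$
If $\rho_i\ge R$, the subtracted term is at most $2\varepsilon_i^2\,1\{|\varepsilon_i|\ge R/4\}$. Since $x^*$ is not constant, $\int w^2dt$ has a positive lower bound. For large $R$, points with every $\rho_i\ge R$ therefore have $\Phi-\Phi^*$ bounded below by a positive constant. If the variance is small, $R=4\max|w|$ is enough.

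For the other points, the increment bound on $\max(\rho_i,1)$ gives $\rho_i\le R_0$ for all $i$. A minimizer exists because $\Phi$ is continuous in $(\beta,\rho_0)$ for each sign pattern. By (14) the $\rho_i^2$ are uniformly Lipschitz. Convergent subsequences thus exist, and their limits satisfy (22).

*Lower bound.* Along such a subsequence, divide $[0,1]$ into $k$ equal intervals $I$. Let $\rho_I,w_I,\theta_I$ be the means of the limit functions on $I$. Replacing $\rho_i,w_i$ by $\rho_I,w_I$ in (15) causes a limiting error which tends to zero as $k\to\infty$. Lemma 7 gives $\limsup\mathrm{av}_I\gamma_i(\rho_I)\le G(\rho_I,w')+w'\theta_I$ for every $w'$. This upper limit is therefore at most $K(\rho_I,\theta_I)$. As $k\to\infty$, $\theta_I\to\theta$ in $L^1$, and continuity of $K$ gives $\liminf(\Phi-\Phi^*)\ge J(\beta,\rho,\theta)$.

*Upper bound.* First fix $I$ and constants $\rho,\theta$. It is claimed that signs can be chosen to make the averages of $1-\alpha_i$ and $\gamma_i(\rho)$ arbitrarily close to $\theta$ and $K(\rho,\theta)$ for large $n$.

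Suppose $\theta=-\partial_wG(\rho,w)$ at a point of differentiability. Then the maximizing signs in (16) have this property, because subgradients of convergent convex functions converge at such a point. For any other $\theta\in(0,2)$, the infimum in (20) is attained at some $w$ by (19). Then $\theta$ lies in the interval $-\partial_wG(\rho,w)$, on which $K$ is affine. The ends of this interval are limits of values already treated, so it is enough to split $I$ in the appropriate proportion. The cases $\theta=0,2$ follow by continuity.

Now let $(\beta,\rho,\theta)$ satisfy (22). Use these signs for $(\rho_I,\theta_I)$ on $k$ intervals, and let $k\to\infty$ slowly enough with $n$. Then $1-\alpha_i\to\theta$ weakly, and
$$\frac1n\sum\rho(t_i)\gamma_i(\rho(t_i))\to\int\rho K(\rho,\theta)\,dt .$$
Start (13) from $\rho_0=\rho(0)$. Every limit of the $\rho_i$ solves (22). Any solution is positive for $t>0$ because $b>0$. It then satisfies
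$$\frac{d\rho}{dt}=\frac b\rho+a(1-\theta), \tag{23}$$
whose right hand side decreases with $\rho$. The solution is therefore unique. Hence $\rho_i\to\rho$, and (15) tends to $J(\beta,\rho,\theta)$. The two bounds together prove the theorem. ■

A minimizer of $J$ with $\rho\le R_0$ will be called a *limit triple*.

**Lemma 9** *As the error variance tends to zero, all limit triples satisfy $\beta\to\beta^*$, $\rho\to\rho^*$ uniformly, and $\int\theta\,dt\to0$.*

**Proof.** Put $u=1-\theta$. In the absence of errors $K=\frac\rho2(1-|u|)$. In general $K$ differs from this by at most $E|\varepsilon_1|$, by (16). The error-free integrand of $J$ is
$$\tfrac12w^2-\rho wu+\tfrac12\rho^2|u|=\tfrac12(1-|u|)w^2+\tfrac12|u|(w-\rho\,\mathrm{sgn}\,u)^2 .$$
It is nonnegative and convex in $u$. Since $\min J\le0$, weak lower semicontinuity shows that it vanishes almost everywhere at any cluster point of limit triples.

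As $w$ has at most one zero, $|u|=1$ and $w=\rho u$ almost everywhere. Since $\rho>0$ for $t>0$, $u$ is constant. By (23), $x^*$ then satisfies (12) with parameter $\beta$. Hence $\beta=\beta^*$, $u=1$ and $\rho=\rho^*$. ■

## 5 The bias in the estimates

It might be hoped that the damage is confined to the values with $\alpha_i\ne1$, and that discarding these leaves the true curve and parameters. The first result shows that this is not so.

**Theorem 10** *Consider the model (12).*

*(a) If $P(\varepsilon_1<-\rho_e/2)>0$, in particular for normal errors of any positive variance, then $\min J<0$ and no minimizer has $(\beta,\rho)=(\beta^*,\rho^*)$.*

*(b) There is $\varepsilon_0>0$ such that, if $|\varepsilon_1|\le\varepsilon_0$, then almost surely the minimizers of (2), (3) are consistent and $\beta\to\beta^*$.*

**Proof.** (a) Apply Theorem 5(a) with $\beta$ fixed at $\beta^*$ and $t_0$ near $t_e$. With Theorem 8 this gives $\min J<0$. Suppose $(\beta^*,\rho^*,\theta)$ is a minimizer. If $a^*\ne0$, then (22) forces $\theta=0$ and $J=0$, a contradiction.

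If $a^*=0$, then $\theta$ does not enter (22) at $\beta^*$. Minimizing over it gives
$$J=\int_0^1\left\{\tfrac12(\rho-\rho^*)^2-\rho\,G(\rho,\rho^*)\right\}dt .$$
Here $G$ is nonnegative and nondecreasing in $\rho$, and $\int\rho^*G(\rho^*,\rho^*)\,dt=-\min J>0$. The admissible function $\rho=(\rho^{*2}+\delta)^{1/2}$ therefore lowers $J$ by at least $c\delta-O(\delta^2)$ with $c>0$. This is again a contradiction.

(b) For small $\varepsilon_0$, Lemma 9 and (19) give $G(\rho,w-\rho_e/4)=0$ along any limit triple. Thus $K\le(w-\rho_e/4)\theta$, and
$$0\ge J\ge\int\left\{\tfrac12(\rho-w)^2+\tfrac14\rho_e\rho\,\theta\right\}dt .$$
Hence $\theta=0$ and $\rho=w$, so $\beta=\beta^*$. Consistency follows from Theorem 8 and (14). ■

For small normal errors the bias can be computed. Assume that near $\beta^*$ the set $\mathcal B$ is a smooth manifold without boundary. Let $\eta$ consist of local coordinates for $\beta$ together with a number $\zeta$, and let $X(t;\eta)$ solve (12) with $X(1-t_e;\eta)=\zeta$. A limit triple determines $\eta$ through $\zeta=p+\rho(1-t_e)$. With gradients taken as columns at $\eta^*$, put
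$$\mathcal I=\int_0^1\nabla X\,\nabla X^Tdt,\qquad \boldsymbol\ell=\nabla X(t_e)+\nabla p .$$
Here $\mathcal I\succ0$. Indeed, a variation which leaves $X$ unchanged to first order has $\delta\zeta=0$ and $\delta a+\delta b/\rho^*+b^*\delta p/\rho^{*2}=0$ for all $t$, so it is zero.

**Theorem 11** *Under this assumption on $\mathcal B$, let the errors be $N(0,\sigma^2)$. As $\sigma\to0$, all limit triples satisfy*
$$\eta-\eta^*=\frac{2\sigma^3}{\sqrt\pi\,\rho_e\,|\dot x^*(t_e)|}\exp\left(-\frac{\rho_e^2}{4\sigma^2}\right)\left\{\mathcal I^{-1}\boldsymbol\ell+o(1)\right\}. \tag{24}$$
*If the overall rate is unknown, in the sense that $(a^*,b^*,0)$ is tangent to $\mathcal B$, then the $\beta$ part of $\mathcal I^{-1}\boldsymbol\ell$ is nonzero. For every sufficiently small $\sigma>0$ the parameter estimates then stay bounded away from $\beta^*$, almost surely, as $n\to\infty$.*

**Proof.** Call a quantity *negligible* if it is $O(e^{-c/\sigma^2})$ for some $c>0$. By Lemma 9 it is enough to work near $(\eta,\theta)=(\eta^*,0)$. There (23) defines $\rho(t;\eta,\theta)$, with $p+\rho(t;\eta,0)=X(t;\eta)$. This function is smooth in $\eta$. Both it and its gradient are Lipschitz in $\theta\in L^1$, and Gronwall's inequality gives
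$$|p+\rho(t;\eta,\theta)-X(t;\eta)|\le C\left|\int_{1-t_e}^t\theta\,ds\right| . \tag{25}$$

*Variation of $\theta$.* Taking $w=2R_0$ in (19) and (20) shows that $K(\rho,\theta)\le2R_0\theta+O(e^{-c/\sigma^2})$ for $\rho\le2R_0$. By convexity, a constant multiple of this bounds the slope of $K$ in $\rho$ for $\rho\le3R_0/2$. Put
$$\omega=\max|\rho-w|+\int\theta\,dt+e^{-c/\sigma^2},$$
which tends to zero by Lemma 9. A change of size $\delta$ in $\rho$, with $\theta$ and $w$ fixed, then changes (21) by at most $C\omega\delta+o(\delta)$.

Let $t$ be a Lebesgue point of $\theta$, and replace $\theta$ by a constant $\theta'$ on $[t,t+\delta]$. This changes $\rho$ by at most $C\delta|\theta'-\theta(t)|+o(\delta)$. Letting $\delta\to0$ shows that $\theta(t)$ minimizes the convex function
$$\theta'\mapsto w\theta'-K(\rho,\theta')+C\omega|\theta'-\theta(t)| .$$
By the sum rule for subgradients and (20), there is $w'$ with $|w'-w|\le C\omega$ such that
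$$K(\rho,\theta)=G(\rho,w')+w'\theta\qquad\text{at }t.$$
Thus $-\theta$ is a subgradient of $G(\rho,\cdot)$ at $w'$.

Let $k$ be the right derivative of $K$ in $\rho$. For all $\rho'\ge0$,
$$G(\rho',w')+w'\theta\ge K(\rho',\theta)\ge K(\rho,\theta)+k(\rho'-\rho), \tag{26}$$
so $k$ is a subgradient of $G(\cdot,w')$ at $\rho$. Let $q=P(\varepsilon_1+\varepsilon_2<\rho-2w')$. Lemma 14 in the Appendix gives, uniformly for almost all $t$,
$$\theta=(2+o(1))q,\qquad k=(1+o(1))q,\qquad w\theta-K=o(q). \tag{27}$$

*Replacement of $q$.* The three quantities in (27) are negligible. Since $J\le0$, so is $\int(\rho-w)^2dt$. By (25) and $\mathcal I\succ0$, so are $\eta-\eta^*$ and $\omega$. The derivatives of $\log q$ are $O(\sigma^{-2})$, so $q$ can be replaced in (27) by
$$q^*(t)=P(\varepsilon_1+\varepsilon_2<-\rho^*(t))\sim\frac{\sigma}{\sqrt\pi\rho^*(t)}\,e^{-\rho^*(t)^2/4\sigma^2}.$$
Put $Q=\int q^*dt$. By Laplace's method $q^*/Q$ tends to a point mass at $t_e$, and $\rho_eQ$ is asymptotic to the scalar factor in (24).

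*Variation of $\eta$.* Keep $\theta$ fixed, and replace $K$ in (21) by its affine lower bound from (26). The result is a smooth function of $\eta$ which is at least $J$ and equals it at the minimizer. Its gradient therefore vanishes there:
$$\int(\rho-w)\nabla(\rho+p)\,dt=\int\left\{\rho\theta\,\nabla p+\rho k\,\nabla\rho-(w\theta-K)\nabla\rho\right\}dt .$$
By (27) the right side is $\rho_eQ(\boldsymbol\ell+o(1))$. By (25), $\rho-w$ differs from $X(\cdot;\eta)-x^*$ in $L^1$ by at most $C\int|t-t_e|\theta\,dt=o(Q)$. The left side is thus $(\mathcal I+o(1))(\eta-\eta^*)+o(Q)$. This proves (24).

*The $\beta$ part.* Suppose it vanishes. Since $\partial_\zeta X$ is proportional to $\dot x^*$, there is then a constant $\kappa$ with $\boldsymbol\ell=\kappa\int\dot x^*\nabla X\,dt$. Rescaling time about $t_e$ multiplies $a$ and $b$ by a common factor and fixes $p$. The tangency assumption therefore provides $\mathbf v$ with
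$$\mathbf v^T\nabla X=(t-t_e)\dot x^*,\qquad \mathbf v^T\nabla p=0 .$$
Hence $0=\mathbf v^T\boldsymbol\ell=\kappa\int(t-t_e)\dot x^{*2}dt$, so $\kappa=0$ and $\boldsymbol\ell=0$. This contradicts $\partial_\zeta X(t_e)\ne0$. The final assertion follows from Theorem 8. ■

**Example 12** *Consider the Michaelis–Menten equation with $x^*>0$ and with the true $(V,K_M)$ interior to a compact rectangle of positive values. All the assumptions of Theorem 11 hold, with $t_e=1$. The scalar factor in (24) is*
$$\frac{2\sigma^3}{\sqrt\pi\,V\,x^*(1)}\exp\left(-\frac{(K_M+x^*(1))^2}{4\sigma^2}\right).$$
*The bias is minute when $K_M+x^*(1)$ is many standard deviations, but increasing the sample size does not remove it.*

The last result identifies the feature of the discretization which is responsible.

**Theorem 13** *For the model (12), replace (3) by*
$$x_{i+1}-x_i=h\{(1-\chi)f(x_i)+\chi f(x_{i+1})\},\qquad |x_i|\le R,$$
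*where $R>\max|x^*|$, $0\le\chi\le1$ and $\chi\ne\frac12$. For any error distribution with mean zero and finite variance, almost surely every feasible sequence with $\Phi\le\inf\Phi+o(1)$ is consistent and has $\beta\to\beta^*$.*

**Proof.** Put $\delta_i=hf(x_i)$. The constraint makes the definitions $\mu_{i-1}=x_i-p-\chi\delta_i$ and $\mu_i=x_i-p+(1-\chi)\delta_i$ compatible, and
$$\mu_i^2-\mu_{i-1}^2=2h\{a(x_i-p)+b\}+(1-2\chi)\delta_i^2 .$$
Sum from the first to the last index at which $|\delta_i|\le1$. The end values of $\mu$ are bounded, so $\sum\delta_i^2$ is bounded over this range. Outside it, or everywhere if it is empty, $|\delta_i|>1$ and hence $x_i-p=O(h)$. It follows that $\sum(x_{i+1}-x_i)^2$ is bounded on the whole feasible set.

Lemma 4 now gives $\Phi-\Phi^*=\frac12\|e\|_n^2+o(1)$ uniformly. Ordinary steps from the true values give $\inf\Phi\le\Phi^*+o(1)$. Hence $\|e\|_n\to0$.

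Let $\beta\to\bar\beta$ along a subsequence, and choose an interval on which $|x^*-\bar p|\ge3\kappa>0$. A step from a point with $|x_i-p|\ge\kappa$ either has size $O(h)$ or exceeds $\kappa/2$. Only boundedly many steps exceed $\kappa/2$. After passing to a further subsequence and a subinterval, there are none.

By consistency there are indices approaching the left end of this subinterval with $|x_i-p|\ge2\kappa$. For a fixed time afterwards $|x_i-p|\ge\kappa$ and the steps are $O(h)$, so $x_i-x^*(t_i)\to0$ uniformly there. Passing to the limit in the difference equation shows that $x^*$ satisfies (12) with parameter $\bar\beta$ on an interval. Thus $\bar\beta=\beta^*$. ■

For $\chi=\frac12$, $R>|p^*|$ and normal errors, the conclusion fails by Theorem 5(a). In this case the trapezoidal rule, which is the only second order member of the family, is the only member that gives an inconsistent estimate.

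## 6 Appendix

**Lemma 14** *Let the errors be $N(0,\sigma^2)$, and let $q=P(\varepsilon_1+\varepsilon_2<\rho-2w)$. As $\sigma\to0$, uniformly on compact subsets of $0<\rho<2w$, $G=o(q)$. Every subgradient of $G$ in $\rho$ is $(1+o(1))q$, and every subgradient in $w$ is $-(2+o(1))q$.*

**Proof.** Put $\lambda=2w-\rho$ and $\xi_i=w+\varepsilon_i$. The limit in (16) is unchanged if $\varepsilon_i$ is subtracted from each term and the end signs are made positive. The terms become $\frac\rho2(1-\alpha_i^2)-\xi_i(1-\alpha_i)$, and their sum splits over the maximal runs of negative signs.

A run of length $j$ in a given position contributes a normal variable with mean $\rho-2jw\le-j\lambda$ and variance $(4j-2)\sigma^2$. Let $G_j$ be the mean of its positive part. Then $G\le\sum_jG_j$, and
$$\sum_{j\ge2}G_j\le\sum_{j\ge2}\sigma\sqrt{4j-2}\,\exp\left(-\frac{j^2\lambda^2}{(8j-4)\sigma^2}\right)=O\left(e^{-0.3\lambda^2/\sigma^2}\right).$$

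For a lower bound put $W_i=\rho-\xi_i-\xi_{i+1}$, and take $s_i=-1$ exactly when $W_i>0\ge W_{i+1}$. No two negative signs are adjacent, so
$$G\ge G_1-E\left[(W_1)_+\,1\{W_2>0\}\right].$$
Now $P(W_1>0,W_2>0)\le P(W_1+W_2>0)\le e^{-\lambda^2/3\sigma^2}$. Hölder's inequality with exponents $10$ and $10/9$ therefore gives
$$G=G_1+O\left(e^{-0.3\lambda^2/\sigma^2}\right).$$

Here $q$ has exact order $\sigma e^{-\lambda^2/4\sigma^2}$, $G_1=O(\sigma^2q)$ and $\nabla G_1=q\,(1,-2)$. A step of $\pm\sigma^3$ in either variable changes $q$ by a factor $1+O(\sigma)$, while the remainder divided by $\sigma^3$ is $o(q)$. The forward and backward difference quotients of $G$ with this step thus have the stated asymptotic values. By convexity they bracket every subgradient. ■
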